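\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}

\begin{document}

\title{\LARGE Sparse Identification of Stochastic Feedback Systems in Colored Noise:\\ A Toeplitz Determinant Sets the Excitation Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much excitation colored noise costs when the zero and nonzero elements of the parameter of a stochastic feedback system are to be identified. The noise is a martingale difference sequence passed through an arbitrary square-summable filter $H$, and $T_N$ is the $N\times N$ Toeplitz matrix of $|H|^2$. First, for known $H$, a convex algorithm has almost sure set and parameter convergence whenever the extreme eigenvalues of the information matrix satisfy $\log(e+\lmax)+\log\det T_N=o(\lmin)$. Second, the determinant term is necessary for every filter for which it diverges: two systems with different zero sets can generate identical data with $\lmin\asymp\log\det T_N$. Hence persistent excitation suffices exactly when $H$ is outer, and the Lai--Wei condition suffices exactly when $H$ is outer and satisfies the strong Szeg\H{o} condition. Third, logarithmic excitation still governs the problem when $H$ is an unknown polynomial with no zeros inside the unit disc. No positive real condition is imposed, and zeros on the unit circle are allowed. The driving noise needs only bounded conditional moments of some order above two.
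\end{abstract}

\section{Introduction}

A model built from many candidate lags or basis functions usually has coefficients that are exactly zero, and finding them is part of the identification task. Feedback makes this harder than in ordinary regression, because the regressors depend on earlier noise and information may accumulate very slowly in some directions. The basic question is how much excitation is enough.

Let $\lmax(N)$ and $\lmin(N)$ be the extreme eigenvalues of the information matrix after $N$ observations. For martingale difference noise, Lai and Wei \cite{LW82} proved that least squares (LS) is strongly consistent if
\begin{align}
\log(e+\lmax(N))=o(\lmin(N))\quad\text{a.s.}\label{LW}
\end{align}
Zhao, Yin and Bai \cite{ZYB} brought the adaptive LASSO \cite{Zou} into this setting. Their main theorem gives \emph{set convergence}, that is, exact recovery of the zero set after finitely many observations, together with parameter convergence, provided that
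\begin{align}
\frac{\lmax(N)}{\lmin(N)}\sqrt{\frac{\log\lmax(N)}{\lmin(N)}}\longrightarrow0\quad\text{a.s.}\label{ZYB}
\end{align}
Gan and Liu \cite{GL} gave a distributed version. Wang and Zhu \cite{WZ} weakened (\ref{ZYB}) to (\ref{LW}) by thresholding the LS estimate.

For colored noise, the closest results concern a polynomial noise filter $H$. Extended LS attains the Lai--Wei rate if $1/H-1/2$ is strictly positive real (SPR) \cite{LW86,CG}, and Fu and Zhao \cite{FZ} studied support recovery in this framework. Huang and Guo \cite{HG} dispensed with the SPR condition for stably invertible $H$ by fitting long autoregressions. These results do not cover long memory noise, or zeros of $H$ on or inside the unit circle, and they do not say what excitation a given noise color makes necessary.

This paper answers that question for every square-summable filter. First, Theorem \ref{T1} extends the main theorem of \cite{ZYB}, and its sharpening in \cite{WZ}, to any known filter, at the price of adding $\log\det T_N$ to the left side of (\ref{LW}). Second, Theorem \ref{T2} shows, filter by filter, that no estimator avoids this price. Related logarithmic lower bounds for adaptive designs in white noise appear in \cite{Kh,Lat}. Here the noise filter is prescribed, and the two competing systems produce exactly the same data. Third, Theorem \ref{T3} treats an unknown polynomial filter under logarithmic excitation. It replaces the SPR condition by the absence of zeros in the open unit disc, which cannot be weakened.

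Section II formulates the problem and the algorithms. Section III proves the three theorems and compares their conditions with earlier ones. Section IV applies them to Hammerstein and closed-loop systems, and Section V concludes.

{\em Notation.} $\E_k$ is conditional expectation given $\mathcal F_k$, and $z$ is the backward shift. A sequence $x_k$ is predictable if $x_k$ is $\mathcal F_{k-1}$-measurable. For a scalar sequence, $\|x\|^2=\sum_{k=1}^Nx_k^2$. For a matrix, $\|\cdot\|$ is the operator norm. The Euclidean norm of a vector, or of the coefficients of a polynomial, is $|\cdot|$. We write $a_N\asymp b_N$ if $a_N=O(b_N)$ and $b_N=O(a_N)$. Positive constants $c$ may change from place to place, and in almost sure statements they may depend on the sample path.

\section{Problem Formulation and Sparse Identification Algorithms}

Consider the system
\begin{align}
y_k=\theta^T\varphi_k+v_k,\qquad v_k=H(z)w_k=\sum_{j\ge0}h_jw_{k-j},\qquad k\ge1,\label{sys}
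\end{align}
where $\theta\in\R^r$ is unknown, $h_j\in\R$, $h_0=1$ and $\sum_jh_j^2<\infty$. The noise may have been running before time 1, and it is never observed. From $\{\varphi_k,y_k\}_{k=1}^N$ we wish to estimate $\theta$ and its zero set $A^*=\{l:\theta(l)=0\}$. The model of \cite{ZYB} is the case $H=1$, with the regressor index shifted by one.

Let $\mathbf H=(h_{k-j})_{k\ge1,\,j\in\Z}$, where $h_j=0$ for $j<0$. The Gram matrix $T_N$ of its first $N$ rows is the Toeplitz matrix with symbol $|H(e^{it})|^2$. Put
\[
\Delta_N\triangleq\log\det T_N .
\]
Gram--Schmidt orthogonalization gives a lower triangular matrix $W$ with positive diagonal such that $G=W\mathbf H$ has orthonormal rows. Then $G_{kj}=0$ for $j>k$. The number $b_k\triangleq G_{kk}=W_{kk}$ is the reciprocal of the distance from row $k$ of $\mathbf H$ to the span of the earlier rows. Thus $b_1\le b_k\le1$ and $\Delta_N=\sum_{k\le N}\log b_k^{-2}$, which gives
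\begin{align}
S_N\le\Delta_N\le b_1^{-2}S_N,\qquad S_N\triangleq\sum_{k=1}^N(1-b_k^2).\label{SD}
\end{align}
Set $\psi_k=\sum_{j=1}^kW_{kj}\varphi_j$ and $\tilde y_k=\sum_{j=1}^kW_{kj}y_j$. From now on, $\lmax(N)$ and $\lmin(N)$ refer to the information matrix
\begin{align}
\sum_{k=1}^N\psi_k\psi_k^T=\Phi_N^TT_N^{-1}\Phi_N,\qquad\Phi_N=[\varphi_1\ \cdots\ \varphi_N]^T.\label{info}
\end{align}

\noindent\textbf{Algorithm 1 (known filter)}

\noindent{\em Step 1.} Once (\ref{info}) is invertible, compute
\[
\theta_N=\Big(\sum_{k=1}^N\psi_k\psi_k^T\Big)^{-1}\sum_{k=1}^N\psi_k\tilde y_k,\qquad
\tau_N=\sqrt{\frac{\log(e+\lmax(N))+\Delta_N}{\lmin(N)}} .
\]
{\em Step 2.} Minimize $\frac12|\beta-\theta_N|^2+\tau_N\sum_l|\beta(l)|/|\theta_N(l)|$. The solution is
\begin{align}
\beta_N(l)=\begin{cases}\theta_N(l)-\tau_N/\theta_N(l),&\theta_N(l)^2>\tau_N,\\0,&\text{otherwise.}\end{cases}\label{gar}
\end{align}
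Output $\beta_N$ and $A_N^*=\{l:\beta_N(l)=0\}$.

\begin{remark}
Step 1 is classical generalized LS. Step 2 is the adaptive LASSO with Euclidean loss, also known as the nonnegative garrote \cite{Br,Zou}. Sparsifying after LS, with a threshold tied to its error bound, follows \cite{WZ}.
\end{remark}

For the second algorithm, let $\mathcal D_m$ be the compact set of real polynomials $D$ of degree at most $m$ with $D(0)=1$ and no zeros in $|z|<1$. Suppose it is known only that $H\in\mathcal D_m$, where $m\ge1$. A candidate $\alpha=(\beta,D,\iota)\in\R^r\times\mathcal D_m\times\R^m$ has the residual
\[
\epsilon^\alpha=D(z)^{-1}(y-\beta^T\varphi-\iota)\in\R^N .
\]
Here filters start from rest at time 1, and $\iota$, extended by zeros, represents the initial condition. The true candidate $\alpha^*=(\theta,H,\iota^*)$, with $\iota_k^*=\sum_{j\ge k}h_jw_{k-j}$, has residual $w$. For $q,x\in\R^N$ define the trimmed correlation
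\[
\langle q,x\rangle_s\triangleq\min_{\#I\le s}\ \max_{\#I'\le s}\ \Big|\sum_{k\notin I\cup I'}q_kx_k\Big|,\qquad I,I'\subset\{1,\dots,N\}.
\]

\noindent\textbf{Algorithm 2 (unknown polynomial filter)}

\noindent{\em Step 1.} Let $L=L_N$ be the least of $4,8,16,\dots$ that is at least $\log(N+\sum_{k\le N}|\varphi_k|^2)$. For an integer $J\ge2$ put
\[
(\rho_1,s_1)=(1,L),\qquad(\rho_2,s_2)=(1-L^{-2},J),\qquad(\rho_3,s_3)=(1-J^{-2},0),
\]
and, with $\alpha'=(\beta',D',\iota')$ ranging over all candidates,
\begin{align}
\Xi_J(\alpha)=\sup_{\alpha'}\max_{i=1,2,3}\frac{\langle R_{\rho_i}f,\epsilon^\alpha\rangle_{s_i}}{1+\|f\|},\qquad
f=\epsilon^{\alpha'}-\epsilon^\alpha,\qquad R_\rho=\frac{D(z)D'(z)}{D(\rho z)D'(\rho z)}.\label{score}
\end{align}
Let $\mathcal J(\alpha)$ be the least integer $j\ge2$ such that $\Xi_J(\alpha)<2^J\sqrt L$ for all $J\ge j$. Choose $\hat\alpha=(\hat\beta,\hat D,\hat\iota)$ minimizing $\mathcal J$.

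\noindent{\em Step 2.} Let $\hat\lambda_N$ be the least eigenvalue of $\sum_{m<k\le N}\hat\varphi_k\hat\varphi_k^T$, where $\hat\varphi_k=[\varphi_k^T,\epsilon^{\hat\alpha}_{k-1},\dots,\epsilon^{\hat\alpha}_{k-m}]^T$. Apply (\ref{gar}) with $\tau_N=(L_N/(1+\hat\lambda_N))^{1/2}$ to the vector formed by $\hat\beta$ and the $m$ free coefficients of $\hat D$.

\begin{remark}
Estimation by pairwise robust tests goes back to Le Cam and Birg\'e; see \cite{Bi}. In (\ref{score}), $R_\rho$ is a notch filter that reduces the memory of $1/D$ and $1/D'$ to about $1/(1-\rho)$. Longer memory means more filters to control, and trimming makes this possible with heavy-tailed noise.

The ratios in (\ref{score}) are continuous in $\alpha$ uniformly over $\alpha'$, and are at most $4^m\|\epsilon^\alpha\|$. Hence $\mathcal J$ is finite and the sets $\{\mathcal J\le j\}$ are open. The minimum is therefore attained in any fixed countable dense set, which gives a measurable choice of $\hat\alpha$.
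\end{remark}

Let $\lmax^0(N)$ and $\lmin^0(N)$ be the extreme eigenvalues of $\sum_{k\le N}\varphi_k^0\varphi_k^{0T}$, where $\varphi_k^0=[\varphi_k^T,w_{k-1},\dots,w_{k-m}]^T$. We use the following assumptions.
\begin{itemize}
\item[A1)] $\{w_k,\mathcal F_k\}_{k\in\Z}$ is a martingale difference sequence with $\sup_k\E_{k-1}|w_k|^\gamma<\infty$ a.s. for some $\gamma>2$.
\item[A2)] $\{\varphi_k\}$ is predictable.
\item[A3)] (For Algorithm 1.) $\log(e+\lmax(N))+\Delta_N=o(\lmin(N))$ a.s.
\item[A4)] (For Algorithm 2.) $\log(N+\lmax^0(N))=o(\lmin^0(N))$ a.s.
\end{itemize}

\begin{remark}\label{loc}
Neither algorithm uses $\gamma$ or the noise level. In the proofs we take $\gamma\le4$ and put $\kappa=\gamma/2-1\in(0,1]$. Call the noise \emph{normalized} if $\E_{k-1}|w_k|^\gamma\le1$ for all $k$. For each integer $M$, the martingale difference sequence $M^{-1}w_k\one\{\E_{k-1}|w_k|^\gamma\le M^\gamma\}$ is normalized. On almost every path it equals $w_k/M$ for all $k$ once $M$ is large. Almost sure order bounds thus need only be proved for normalized noise. The same device shows that the series in (\ref{sys}) converges in probability.
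\end{remark}

\section{Theoretical Properties of Sparse Identification Algorithms}

\subsection{Set and Parameter Convergence for an Arbitrary Filter}

\begin{theorem}\label{T1}
Let $H$ be any filter as in (\ref{sys}), and let A1)--A3) hold. Then for almost every $\omega$ there is $N_0(\omega)$ such that Algorithm 1 gives $A_N^*=A^*$ for all $N\ge N_0(\omega)$. Moreover,
\[
|\beta_N-\theta|^2=O\left(\frac{\log(e+\lmax(N))+\log\det T_N}{\lmin(N)}\right)\longrightarrow0\quad\text{a.s.}
\]
\end{theorem}

The proof rests on two lemmas. Both use the von Bahr--Esseen inequality \cite{vBE}: martingale differences satisfy $\E|\sum X_k|^p\le2\sum\E|X_k|^p$ for $1\le p\le2$. The first also uses the Dubins--Savage inequality \cite{DS}: for $a,b>0$, the probability that $\sum_{k\le n}X_k\ge b+a\sum_{k\le n}\E_{k-1}X_k^2$ for some $n$ is at most $1/(1+ab)$. Lemma \ref{L1} is a tail form of the basic estimate of \cite{LW82}, obtained from the same recursion.

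\begin{lemma}\label{L1}
Let $x_k$ be predictable vectors, $V_n=I+\sum_{k=1}^nx_kx_k^T$ and $Q_n=|V_n^{-1/2}\sum_{k=1}^nx_kw_k|^2$. For normalized noise and $t\ge1$,
\[
\PP\{\log\det V_n\le t\text{ and }Q_n>3t\text{ for some }n\}\le c\,t^{-\kappa},
\]
where $c$ depends only on $\gamma$. Under A1), almost surely, for all $N$ and all vectors $a$,
\begin{align}
\Big|\sum_{k=1}^Na^Tx_kw_k\Big|\le c\sqrt{1+\log\det V_N}\,\big(|a|+\|a^Tx\|\big).\label{as}
\end{align}
\end{lemma}

{\em Proof:} Replace $x_k$ by zero as soon as $\log\det V_k>t$. This preserves predictability. The numbers $\ell_k=x_k^TV_k^{-1}x_k=1-\det V_{k-1}/\det V_k$ then lie in $[0,1)$ and have sum at most $t$. With $g_k=(1-\ell_k)x_k^TV_{k-1}^{-1}\sum_{i<k}x_iw_i$, the matrix inversion formula gives
\[
Q_k-Q_{k-1}=\ell_kw_k^2+2g_kw_k-\frac{g_k^2}{1-\ell_k}.
\]
Consequently,
\[
Q_n\le t+\sum_{k\le n}\ell_k(w_k^2-\E_{k-1}w_k^2)+\sum_{k\le n}(2g_kw_k-g_k^2).
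\]
By the Doob and von Bahr--Esseen inequalities, the first sum ever exceeds $t$ with probability at most $ct^{-\gamma/2}\E\sum\ell_k^{\gamma/2}\le ct^{-\kappa}$. By the Dubins--Savage inequality, the second does so with probability at most $4/t$. This proves the tail bound. The Borel--Cantelli lemma along $t=2^i$ gives $Q_N=O(1+\log\det V_N)$ a.s., and (\ref{as}) follows by Cauchy--Schwarz. \hfill$\square$

\begin{lemma}\label{L2}
Let $X=(X_{kj})_{k\ge1,\,j\in\Z}$ be a deterministic matrix with $\|X\|<\infty$, and put $m_N=\sum_{k\le N}\sum_jX_{kj}^2$. Under A1), $\|Xw\|^2=O(1+m_N)$ a.s. If the $w_j$ are i.i.d. $\mathcal N(0,1)$ and $m_N\to\infty$, then $\|Xw\|^2/m_N\to1$ a.s.
\end{lemma}

{\em Proof:} We may assume that $\|X\|\le1$ and the noise is normalized. If $m_N$ is bounded, it suffices to take expectations, so let $m_N\to\infty$. Let $x_j\in\R^N$ be column $j$ of the first $N$ rows of $X$. Then
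\[
\|Xw\|^2-\sum_j|x_j|^2\E_{j-1}w_j^2=\sum_j|x_j|^2(w_j^2-\E_{j-1}w_j^2)+2\sum_jw_j\sum_{i<j}x_i^Tx_j\,w_i ,
\]
first for finitely many columns and then in general by an $L^1$ limit. The first sum on the right has absolute moment of order $\gamma/2$ at most $c\sum|x_j|^\gamma\le cm_N$. The second has second moment at most $2\sum_{i,j}(x_i^Tx_j)^2\le2\|X\|^2m_N$. So for fixed $\delta>0$ and large $N$, the left side exceeds $\delta m_N$ in absolute value with probability at most $cm_N^{-\kappa}$.

Apply the Borel--Cantelli lemma along $N_i=\min\{N:m_N\ge(1+\delta)^i\}$. The increments of $m_N$ are at most one, so $m_{N_{i+1}}/m_{N_i}\to1+\delta$. Since $\|Xw\|^2$ is nondecreasing in $N$ and $\delta$ is arbitrary, both claims follow. \hfill$\square$

{\em Proof of Theorem \ref{T1}:} The sequence $\psi_k$ is predictable because $W$ is lower triangular. Applying $W$ to (\ref{sys}) gives
\[
\tilde y_k=\theta^T\psi_k+b_kw_k+\eta_k,\qquad\eta_k=\sum_{j<k}G_{kj}w_j .
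\]
The matrix that maps $w$ to $\eta$ is $G$ with its diagonal removed. Its norm is at most 2, and its $k$th row has squared length $1-b_k^2$. Lemma \ref{L2} and (\ref{SD}) yield $\|\eta\|^2=O(1+\Delta_N)$ a.s.

Put $a=\theta_N-\theta$. The normal equations, together with (\ref{as}) for the noise $b_kw_k$, give
\[
\|a^T\psi\|^2=\sum_{k=1}^Na^T\psi_k(b_kw_k+\eta_k)\le c\sqrt{\log(e+\lmax(N))}\,\big(|a|+\|a^T\psi\|\big)+\|a^T\psi\|\,\|\eta\|.
\]
We have $\lmin(N)|a|^2\le\|a^T\psi\|^2$, and $\lmin(N)\to\infty$ by A3). Hence $|a|=O(\tau_N)$, and $\tau_N\to0$.

If $\theta(l)=0$, then $\theta_N(l)^2=O(\tau_N^2)=o(\tau_N)$, so eventually $\beta_N(l)=0$. If $\theta(l)\ne0$, the first line of (\ref{gar}) eventually applies, and $\beta_N(l)=\theta(l)+O(\tau_N)\ne0$. \hfill$\square$

\subsection{Necessity of the Determinant Term}

The proof above bounds the correlation between $\psi$ and $\eta$ by Cauchy--Schwarz. The next theorem shows that no estimator can improve on the resulting order.

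\begin{theorem}\label{T2}
Let $H$ be any filter as in (\ref{sys}) with $\Delta_N\to\infty$. There are two systems with this filter and $r=1$, one with $\theta=0$ and one with $\theta=1$, that satisfy A1) and A2), generate the same data $\{\varphi_k,y_k\}_{k\ge1}$, and have
\[
\lmin(N)=\lmax(N)\asymp\Delta_N\quad\text{a.s.}
\]
In addition, either of the following can be required of both systems:
\begin{itemize}
\item[(a)] the $w_k$ are i.i.d. $\mathcal N(0,1)$, and all signals are jointly Gaussian;
\item[(b)] the regressor is the static output feedback $\varphi_k=\tan(\pi y_{k-1})$.
\end{itemize}
Thus no estimator has set convergence, or parameter convergence, with probability above $1/2$ for both systems. In particular, $o$ in A3) cannot be replaced by $O$.
\end{theorem}

{\em Proof:} For $k\le0$, give $G$ a zero row and set $b_k=1$. On $\ell^2(\Z)$ define
\[
K=G^T-\mathrm{diag}(b_k),\qquad M=GK .
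\]
Both have norm at most 2. Since the rows of $G$ with $k\ge1$ are orthonormal, we have for $k\ge1$
\begin{align}
K_{kn}=0\quad(n\le k),\qquad M_{kn}=\one\{k=n\}-b_nG_{kn}.\label{tri}
\end{align}
In particular, $M_{kn}=0$ for $n>k$.

Let $\{\xi_n\}_{n\in\Z}$ be i.i.d. $\mathcal N(0,1)$, and put $\chi=K\xi/4$. Let $\chi'$ be a centered Gaussian sequence, independent of $\xi$, with covariance $I-KK^T/16\ge\frac34I$. Each of
\[
w^0=\chi'+\chi,\qquad w^1=\chi'-\chi
\]
is then an i.i.d. $\mathcal N(0,1)$ sequence. For $k\ge1$ define
\begin{align}
\varphi_k=2H(z)\chi_k,\qquad y_k=H(z)w_k^0=\varphi_k+H(z)w_k^1 .\label{two}
\end{align}
These data satisfy (\ref{sys}) with $\theta=i$ and noise $w^i$, for both $i=0$ and $i=1$.

We next check A1) and A2). Let $\mathcal F_k^i$ be generated by $\{w_j^i:j\le k\}$ and, when $k\ge0$, also by $\{\xi_n:n\le k+1\}$. For $k\ge1$, (\ref{tri}) shows that $w_k^i$ is uncorrelated with every $\xi_n$, $n\le k$. By joint Gaussianity, $w_k^i$ is independent of $\mathcal F_{k-1}^i$ for all $k\in\Z$, so A1) holds. Further, $\psi=2G\chi=M\xi/2$. Hence $\psi_1,\dots,\psi_k$, and therefore $\varphi_k$, are functions of $\{\xi_n:n\le k\}$, so A2) holds.

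To find the excitation, use (\ref{tri}) and $\sum_{n<k}G_{kn}^2=1-b_k^2$:
\begin{align*}
\sum_{k=1}^N\sum_nM_{kn}^2&=\sum_{k=1}^N(1-b_k^2)^2+\sum_{k=1}^N\sum_{n<k}b_n^2G_{kn}^2\\
&=S_N+\sum_{n=1}^N(1-b_n^2)\Big[1-b_n^2-\sum_{k=n+1}^NG_{kn}^2\Big].
\end{align*}
Every column of $G$ has length at most one, so each bracket lies in $[0,1]$. The total therefore lies in $[S_N,2S_N]$. Lemma \ref{L2} and (\ref{SD}) give $\|\psi\|^2\asymp\Delta_N$ a.s. This proves the theorem with (a).

For (b), keep $\varphi$ and perturb the output. Put $y_0'=\pi^{-1}\arctan\varphi_1$ and $\zeta_k=0$ for $k\le0$. For $k\ge1$, recursively let $t_k=y_k+\sum_{j\ge1}h_j\zeta_{k-j}$. Using a new independent uniform variable, round $t_k$ without bias to one of its two neighbors in the lattice $\Z+\pi^{-1}\arctan\varphi_{k+1}$. Call the result $y_k'$, and put $\zeta_k=y_k'-t_k$. Adjoin the first $k$ uniform variables to $\mathcal F_k^i$.

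For both filtrations, $\zeta_k$ is adapted, $|\zeta_k|\le1$ and $\E_{k-1}\zeta_k=0$. Hence $w^i+\zeta$ satisfies A1). By (\ref{two}),
\[
y_k'=H(z)(w^0+\zeta)_k=\varphi_k+H(z)(w^1+\zeta)_k,\qquad\varphi_k=\tan(\pi y_{k-1}'),
\]
and the eigenvalues are unchanged. Finally, in both constructions an estimator sees the same data for the two systems, so its two success events are disjoint. \hfill$\square$

Recall that $H$ is \emph{outer}, the general form of minimum phase, if $l_0=0$, where $l_j$ denotes the $j$th Fourier coefficient of $\log|H(e^{it})|^2$. One always has $l_0\ge0$. A polynomial is outer exactly when it has no zeros in $|z|<1$. Szeg\H{o}'s theorem and the sharp form of the strong Szeg\H{o} theorem \cite[Chs. 2 and 6]{Si} state that
\begin{align}
b_k^{-2}\downarrow e^{l_0},\qquad\Delta_N-Nl_0\longrightarrow\sum_{j\ge1}j|l_j|^2\in[0,\infty].\label{sz}
\end{align}
Say that an excitation condition \emph{suffices for $H$} if some estimator has almost sure set convergence for every system with filter $H$ that satisfies A1), A2) and this condition.

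\begin{corollary}
(i) Persistent excitation, $\lmin(N)\asymp\lmax(N)\asymp N$ a.s., suffices for $H$ if and only if $H$ is outer.

(ii) The Lai--Wei condition (\ref{LW}) suffices for $H$ if and only if $H$ is outer and $\sum_{j\ge1}j|l_j|^2<\infty$.
\end{corollary}

{\em Proof:} By (\ref{sz}), $\Delta_N=o(N)$ if $H$ is outer, and $\Delta_N\asymp N$ otherwise. Theorems \ref{T1} and \ref{T2} then give (i). The condition on $H$ in (ii) says that the nondecreasing sequence $\Delta_N$ is bounded. If it is bounded, Theorem \ref{T1} applies. If it is not, the two systems of Theorem \ref{T2} satisfy (\ref{LW}). \hfill$\square$

\begin{remark}
For i.i.d. Gaussian $w$, the number $\Delta_N/2$ is the mutual information between the unobserved past $\{w_k\}_{k\le0}$ and $v_1,\dots,v_N$. If the regressors are independent of such a noise, then $Gw$ is i.i.d. and independent of $\psi$, and (\ref{LW}) is enough for every $H$. So the determinant term is caused by feedback. In Theorem \ref{T2}(a) the regressor depends on past noise values, as the framework of \cite{ZYB} permits. In (b) it depends on the last output alone.
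\end{remark}

\subsection{Set and Parameter Convergence for an Unknown Polynomial Filter}

\begin{theorem}\label{T3}
Let $H\in\mathcal D_m$ be unknown, and let A1), A2) and A4) hold. Put $\theta^0=[\theta^T,h_1,\dots,h_m]^T$. Almost surely, the output $\beta_N$ of Algorithm 2 has the same zero set as $\theta^0$ for all large $N$, and
\[
|\beta_N-\theta^0|^2=O\left(\frac{\log(N+\lmax^0(N))}{\lmin^0(N)}\right).
\]
\end{theorem}

We first show that two candidates with small scores have close residuals, and then that the true candidate has a small score.

\begin{lemma}\label{L3}
There is a constant $c_m$, depending only on $m$, such that for $L,J\ge c_m$ and all candidates $\alpha,\alpha'$,
\[
\|\epsilon^{\alpha'}-\epsilon^\alpha\|\le1+c_m\big(\Xi_J(\alpha)+\Xi_J(\alpha')\big).
\]
\end{lemma}

{\em Proof:} We have $R_1=1$. For $\rho<1$, $R_\rho$ is a product of $2m$ factors
\[
\frac{1-az}{1-\rho az}=1-\frac{(1-\rho)az}{1-\rho az},\qquad a\in\mathbb C,\ |a|\le1 .
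\]
The impulse response of the last fraction has $\ell^1$ norm at most 1 and $\ell^2$ norm at most $\sqrt{1-\rho}$. So $\|R_\rho\|\le4^m$. By telescoping, the impulse response of $R_\rho-1$ has $\ell^2$ norm at most $c\sqrt{1-\rho}$.

Let $f=\epsilon^{\alpha'}-\epsilon^\alpha$, and suppose $\|f\|\ge1$. Put $u=f/\|f\|$ and $\delta=2(\Xi_J(\alpha)+\Xi_J(\alpha'))/\|f\|$. Let $I_i$ be the union of the minimizing sets in $\langle R_{\rho_i}f,\epsilon^\alpha\rangle_{s_i}$ and $\langle R_{\rho_i}f,\epsilon^{\alpha'}\rangle_{s_i}$. Then $\#I_i\le2s_i$, and subtracting the two sums outside $I_i$ gives
\[
\Big|\sum_{k\notin I_i}(R_{\rho_i}u)_ku_k\Big|\le\delta .
\]
With $t_i^2=\sum_{k\notin I_i}u_k^2$, it follows that $t_i^2\le\delta+t_i\|(R_{\rho_i}-1)u\|$. Hence $t_i\le\sqrt\delta+\|(R_{\rho_i}-1)u\|$, and in particular $t_1\le\sqrt\delta$.

The part of $u$ on $I_i$ has $\ell^1$ norm at most $\sqrt{2s_i}$, and the rest has norm $t_i$. Young's convolution inequality gives
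\[
t_{i+1}\le\sqrt\delta+ct_i+c\sqrt{s_i(1-\rho_{i+1})},\qquad i=1,2.
\]
Since $I_3$ is empty, $1=t_3\le c(\sqrt\delta+L^{-1/2}+J^{-1/2})$. For large $L$ and $J$, this bounds $\delta$ below by a positive constant depending only on $m$. \hfill$\square$

Let $\phi_k\in\R^{r+2m}$ consist of $\varphi_k$, the values $w_{k-j}\one\{k>j\}$ for $1\le j\le m$, and the indicators $\one\{k=j\}$ for $1\le j\le m$. This sequence is predictable. For a candidate $\alpha=(\beta,D,\iota)$, let $a\in\R^{r+2m}$ be the coefficient vector of $\alpha^*-\alpha$. Then $f=\epsilon^\alpha-w$ satisfies
\begin{align}
D(z)f=a^T\phi,\qquad\|a^T\phi\|\le2^m\|f\|.\label{lin}
\end{align}
Under A4), $\sum_{m<k\le N}\varphi_k^0\varphi_k^{0T}$ is eventually positive definite, and hence so is the nondecreasing matrix $\sum_{k\le N}\phi_k\phi_k^T$. Thus, almost surely, for all large $N$ and all $\alpha$,
\begin{align}
\nu(a)\triangleq|a|+\|a^T\phi\|\le c\|f\|.\label{nu}
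\end{align}

\begin{lemma}\label{L4}
Under the assumptions of Theorem \ref{T3}, $\mathcal J(\alpha^*)=O(1)$ a.s. as $N\to\infty$.
\end{lemma}

{\em Proof:} By (\ref{lin}), the sequences $R_\rho f$ in $\Xi_J(\alpha^*)$ have the form
\[
q=F_{\rho,D}(z)\,a^T\phi,\qquad F_{\rho,D}=\frac{H(z)}{H(\rho z)D(\rho z)},\qquad D\in\mathcal D_m .
\]
We will find a constant $J_0$ such that, almost surely, for all large $N$, all $J\ge J_0$, all $a$ and $D$, and $i=1,2,3$, the sequence $q$ formed with $\rho=\rho_i$ satisfies
\begin{align}
\langle q,w\rangle_{s_i}\le cJ^c\sqrt L\,\big(\nu(a)+\|q\|\big).\label{goal}
\end{align}
By (\ref{nu}) and $\|q\|\le4^m\|f\|$, this gives $\Xi_J(\alpha^*)\le cJ^c\sqrt L$. The lemma follows because $cJ^c<2^J$ for large $J$.

By Remark \ref{loc}, we may take the factor $w$ in (\ref{goal}) to be normalized, leaving $\phi$ unchanged. The constants below depend only on $r,m,\gamma$. Fix a power of two $L$. Replace $\phi_k$ by zero once $k>e^L$ or $\sum_{j\le k}|\phi_j|^2>e^{2L}$, and set all filtered sequences to zero after time $e^L$. These operations preserve predictability. Since $\|w\|^2=O(N)$ by Lemma \ref{L2}, they change nothing up to time $N$ when $N$ is large and $L_N=L$.

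The weighted norm $|F|_*=\sum_{0\le j<e^L}(j+1)^{1/\kappa}|F_j|$ of an impulse response is submultiplicative. It dominates the operator norm on $\R^N$ for $N\le e^L$. Put $n_\rho=1/(1-\rho)$ for $\rho<1$ and $n_1=e^L$. Factoring the denominator into linear factors, and using $D^{-1}-D'^{-1}=(D'-D)/(DD')$, we get
\begin{align}
|F_{\rho,D}|_*\le cn_\rho^c,\qquad|F_{\rho,D}-F_{\rho,D'}|_*\le cn_\rho^c\,|D-D'|.\label{lip}
\end{align}

{\em Case $i=3$.} For each $j\ge0$, apply Lemma \ref{L1} to the sequence $\phi$ delayed by $j$ steps, with $t=cL(j+1)^{2/\kappa}$. The failure probabilities sum to at most $cL^{-\kappa}$. Outside these events, summing over the delays gives
\begin{align}
\Big|\sum_{k\le n}(Fa^T\phi)_kw_k\Big|\le c|F|_*\sqrt L\,\nu(a)\label{lag}
\end{align}
for every filter $F$, every $a$, and all $n\le N\le e^L$. Together with (\ref{lip}) and $n_{\rho_3}=J^2$, this proves (\ref{goal}).

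{\em Case $i=2$.} By (\ref{lip}), there is a deterministic set of at most $cL^c$ filters $F^0=F_{\rho_2,D_0}$ such that every $F_{\rho_2,D}$ is within $|\cdot|_*$-distance 1 of one of them. For each $F^0$, the regressors $F^0\phi$ satisfy $\log\det V_n\le t\triangleq cL$ for all $n$.

We use a restart argument in the spirit of Hoffmann-J{\o}rgensen's inequality \cite{HJ}. Run the statistic $Q_n$ of Lemma \ref{L1} with these regressors. Whenever it exceeds $3t$, record the time and start afresh from the next sample. By Lemma \ref{L1}, applied conditionally at each recorded time, there are more than $J_0$ records with probability at most $(cL^{-\kappa})^{J_0+1}$. Choose the constant $J_0$ so large that the sum of these probabilities over all $F^0$ is at most $c/L$.

Outside this event, given $D$, choose a nearby $F^0$. Let $I$ be its set of recorded times, and put $q^0=F^0a^T\phi$. Then $\|q^0\|\le\|q\|+\nu(a)$. On any interval that avoids $I$, the sum of $q_k^0w_k$ is a difference of two partial sums within one run. It is therefore at most $2\sqrt{3t}\,(|a|+\|q^0\|)$ in absolute value. By (\ref{lag}), the sum of $(q_k-q_k^0)w_k$ on that interval is at most $c\sqrt L\,\nu(a)$ in absolute value. For $\#I'\le J$, the complement of $I\cup I'$ consists of at most $2J+1$ such intervals. This proves (\ref{goal}).

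{\em Case $i=1$.} By homogeneity in $a$, assume $\nu(a)+\|q\|=\sqrt L$, so that $|a|\le\sqrt L$. We have $\nu(a')\le(1+e^L)|a'|$ for every $a'$. Hence by (\ref{lip}) there is a deterministic set of at most $e^{cL}$ pairs $(F^0,a_0)$, one of which satisfies
\[
|F_{1,D}-F^0|_*\le1/L,\qquad|F^0|_*\,\nu(a-a_0)\le1/L .
\]
For $q^0=F^0a_0^T\phi$ we get $\|q^0\|^2\le4L$. By (\ref{lag}), all partial sums of $(q_k-q_k^0)w_k$ are bounded by $c$. Their contribution after any $2L$ terms are deleted is thus at most $cL$. It remains to treat $q^0$.

For each pair in the set, replace $q_k^0$ by zero once $\sum_{j\le k}(q_j^0)^2>4L$. For a constant $\Gamma\ge1$ put
\[
X_k=q_k^0w_k,\qquad I=\{k:|X_k|>\Gamma\},\qquad X_k'=X_k\one\{k\notin I\}.
\]
We have $\E_{k-1}\one\{k\in I\}\le(q_k^0)^2/\Gamma^2$ and $|\E_{k-1}X_k'|\le(q_k^0)^2/\Gamma$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain
\[
\E_{k-1}\Gamma^{2\cdot\one\{k\in I\}}\le e^{(q_k^0)^2},\qquad\E_{k-1}e^{\pm X_k'/\Gamma}\le e^{2(q_k^0)^2}.
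\]
The maximal inequality for nonnegative supermartingales gives
\[
\PP\{\#I>L\}\le e^{4L}\Gamma^{-2L},\qquad\PP\Big\{\sup_n\Big|\sum_{k\le n}X_k'\Big|>\Gamma^2L\Big\}\le2e^{(8-\Gamma)L}.
\]
For a large constant $\Gamma$, these probabilities summed over all pairs are at most $e^{-L}$. Outside these events, $|\sum_{k\le N,\,k\notin I\cup I'}X_k|\le(\Gamma^2+\Gamma)L$ whenever $\#I'\le L$. So $\langle q,w\rangle_L\le cL$, which is (\ref{goal}).

For a given $L$, the exceptional events in the three cases do not depend on $N$ or $J$, and have total probability at most $cL^{-\kappa}$. This is summable over powers of two, and the Borel--Cantelli lemma completes the proof. \hfill$\square$

{\em Proof of Theorem \ref{T3}:} By Lemma \ref{L4}, on almost every path there is a fixed $J\ge c_m$ with $\mathcal J(\hat\alpha)\le\mathcal J(\alpha^*)\le J$ for all large $N$. Lemma \ref{L3} gives
\[
\|\epsilon^{\hat\alpha}-w\|^2=O(L_N).
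\]
Let $\theta_N^0$ be the vector to which (\ref{gar}) is applied. Keeping only the times $k>m$ in (\ref{lin}), we get
\[
\big(\lmin^0(N)-O(1)\big)\,|\theta_N^0-\theta^0|^2=O(L_N).
\]
The perturbation bound for singular values gives $\hat\lambda_N^{1/2}=\lmin^0(N)^{1/2}+O(L_N^{1/2})$. Also $L_N\asymp\log(N+\lmax^0(N))$, because $\|w\|^2=O(N)$. By A4), $\tau_N^2\asymp L_N/\lmin^0(N)\to0$ and $|\theta_N^0-\theta^0|=O(\tau_N)$. The last paragraph of the proof of Theorem \ref{T1} now applies. \hfill$\square$

\begin{remark}
The restriction on the zeros cannot be removed. Suppose that the polynomial $H$ has a zero in $|z|<1$, and take the systems of Theorem \ref{T2}(a). By (\ref{sz}), the coefficient $(1-b_k^2)/(2b_k)$ of $\xi_k$ in $\varphi_k$ is bounded away from zero. Since $\chi'$ is independent of $\xi$ and has covariance at least $\frac34I$, the covariance matrices of $\varphi_k^0$ are uniformly bounded and uniformly positive definite. Lemma \ref{L2} and polarization give $\lmin^0(N)\asymp\lmax^0(N)\asymp N$. So both systems satisfy A4), although their data coincide.
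\end{remark}

\subsection{Comparison of Conditions}

Table \ref{tab} lists the conditions for set convergence. For $H=1$, Theorem \ref{T1} reduces to the condition and rate of \cite{WZ}; what is new is the treatment of general filters and the matching converse. If $\liminf_NN^{-1}\sum_{k\le N}w_k^2>0$, then $N=O(\lmax^0(N))$. In that case A4) is exactly the condition used for extended LS under the SPR assumption \cite{LW86,CG}.

\begin{table}[htbp]
\caption{Conditions for Set Convergence under Feedback}\label{tab}
\centering
\begin{tabular}{|l|l|l|}
\hline
& Noise filter & Excitation\\\hline
Zhao, Yin and Bai \cite{ZYB} & $H=1$ & (\ref{ZYB})\\\hline
Wang and Zhu \cite{WZ} & $H=1$ & (\ref{LW})\\\hline
Theorem \ref{T1} & any known square-summable $H$ & $\log(e+\lmax)+\Delta_N=o(\lmin)$\\\hline
Theorem \ref{T2} & any such $H$ with $\Delta_N\to\infty$ & $\lmin\asymp\Delta_N$ is not enough\\\hline
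Theorem \ref{T3} & unknown polynomial, no zeros in $|z|<1$ & $\log(N+\lmax^0)=o(\lmin^0)$\\\hline
\end{tabular}
\end{table}

Two examples show the range of the threshold. The fractional filter $H=(1-z)^{-d}$, $0<|d|<\frac12$, is outer and has partial autocorrelations $d/(j-d)$ \cite{Ho}. Hence $b_k^2=\prod_{j\ge k}(1-d^2/(j-d)^2)$ and
\begin{align}
\Delta_N\sim d^2\log N .\label{frac}
\end{align}
Long memory of this kind costs only a logarithm.

Next, let $H$ and $1/H=\sum_jg_jz^j$ both have absolutely summable coefficients. Then (\ref{info}) lies between two constant multiples of $\Phi_N^T\Phi_N$. The number $b_k^{-2}-1$ is the least squared $\ell^2$ norm of $PH-1=(P-1/H)H$ over polynomials $P$ of degree below $k$ with $P(0)=1$. It is therefore comparable to $\sum_{j\ge k}g_j^2$, and
\[
\Delta_N\asymp\sum_{j\ge1}\min\{j,N\}\,g_j^2 .
\]
This is bounded for stable and stably invertible rational filters. In contrast, $1/H=1+\delta\sum_{i\ge0}2^{-i(1-a)/2}z^{2^i}$, with $0<a<1$ and small $\delta>0$, gives $\Delta_N\asymp N^a$. Thus every exponent between 0 and 1 occurs as a threshold, even for filters arbitrarily close to 1.

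\section{Application to Hammerstein Systems and Closed-Loop Systems}

Both applications are instances of
\begin{align}
A(z)y_k=B(z)^TU_{k-1}+H(z)w_k,\qquad U_k=U_k^0+\varsigma_kw_k'\in\R^s,\label{app}
\end{align}
where $A=1+A_1z+\dots+A_pz^p$, $B=B_1+\dots+B_qz^{q-1}$, and $w'$ is a dither. The regressor $\varphi_k$ consists of $y_{k-1},\dots,y_{k-p}$ and $U_{k-1},\dots,U_{k-q}$. Let $\mathcal G_k$ be generated by the whole sequence $w$, the initial values and $w_1',\dots,w_k'$. We assume the following.
\begin{itemize}
\item[B1)] $A$ and the entries of $B$ have no common zero, and $|A_p|+|B_q|>0$.
\item[B2)] The $w_k'$ are i.i.d., centered and independent of $\mathcal G_0$, with positive definite covariance and a finite moment of order above two. Both $U_k^0$ and $\varsigma_k\in(0,1]$ are $\mathcal G_{k-1}$-measurable, and $\liminf_kk^\varepsilon\varsigma_k^2>0$ a.s. for some $\varepsilon\ge0$.
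\item[B3)] Almost surely, $\sum_{k\le N}|U_k|^2=O(N)$ and $y_k$ grows at most polynomially.
\end{itemize}

\begin{proposition}\label{P1}
Let A1), A2) and B1)--B3) hold for (\ref{app}), and put $\mu=1-\varepsilon s(p+q)$.

(i) If $H=(1-z)^{-d}$ with known $|d|<\frac12$, and $\mu>\max\{2d,0\}$, then Algorithm 1 has almost sure set and parameter convergence.

(ii) If $H\in\mathcal D_m$ is unknown, $\liminf_NN^{-1}\sum_{k\le N}w_k^2>0$ a.s., and $\mu>0$, then the same holds for Algorithm 2.
\end{proposition}

{\em Proof:} Write a linear combination of the regressors as
\[
x_k=P(z)y_{k-1}+Q(z)^TU_{k-1}+R(z)w_{k-1},
\]
where $\deg P<p$, $\deg Q<q$, and $R=0$ in (i), $\deg R<m$ in (ii). Let $a$ collect all these coefficients. Apart from finitely many initial times, which we omit,
\begin{align}
A(z)x_k=(zPB+AQ)^TU_{k-1}+Pv_{k-1}+ARw_{k-1}.\label{Ax}
\end{align}
The linear map $(P,Q)\mapsto zPB+AQ$ is injective. Indeed, if the image is zero, B1) gives $P=AE$ and $Q=-zEB$ for a polynomial $E$, and the degree bounds force $E=0$.

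Let $n=p+q$, and let $Z_k$ collect the lags of $v$ and $w$ in (\ref{Ax}). Add the identity to the sum over $k\le N$ of the outer products of $(Z_k,U_{k-n},\dots,U_{k-1})$. Let $\Sigma$ be the Schur complement of the $Z$ block. Each $U_{k-j}$ is a dither term plus a $\mathcal G_{k-j-1}$-measurable term, and all blocks listed before it are $\mathcal G_{k-j-1}$-measurable. Apply (\ref{as}) to each coordinate of the dither and complete the square. This shows that the Schur complement for the block $U_{k-j}$, given the preceding blocks, is at least
\[
\sum_k\varsigma_{k-j}^2w_{k-j}'w_{k-j}'^T-O(\log N)I\ \ge\ cN^{1-\varepsilon}I .
\]
Hence $\det\Sigma\ge cN^{(1-\varepsilon)sn}$. Since $\Sigma$ has order $sn$ and norm $O(N)$, we get $\Sigma\ge cN^\mu I$. By (\ref{Ax}) and injectivity,
\begin{align}
N^\mu(|P|^2+|Q|^2)\le c(\|x\|^2+|a|^2).\label{PQ}
\end{align}

In case (i), this gives $\Phi_N^T\Phi_N\ge cN^\mu I$ for large $N$. The entries of $T_N$ at lag $j$ are $O(j^{2d-1})$ \cite{Ho}, and $T_N=I$ if $d=0$. So $\|T_N\|=O(N^{\max\{2d,0\}})$, and $\lmin(N)$ grows at least like a positive power of $N$. Further, $T_N\ge H_NH_N^T$, where $H_N=(h_{k-j})_{k,j=1}^N$. The coefficients of $1/H$ are bounded, so $\|T_N^{-1}\|=O(N^2)$ and $\log\lmax(N)=O(\log N)$. With (\ref{frac}), this proves A3).

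In case (ii), (\ref{as}) gives $\sum_{k\le N}w_kw_{k-j}=o(N)$ for each $j\ge1$. Thus (\ref{Ax}) implies
\[
\sqrt N\,|PH+AR|\le c\|x\|+c\sqrt N(|P|+|Q|).
\]
Since $|R|\le c|PH+AR|+c|P|$, (\ref{PQ}) yields $N^\mu|a|^2\le c(\|x\|^2+|a|^2)$. So $\lmin^0(N)\ge cN^\mu$ for large $N$, and A4) holds. \hfill$\square$

For an open-loop Hammerstein system with basis functions $g_1,\dots,g_s$ and i.i.d. input $u_k$, take $U_k=[g_1(u_k),\dots,g_s(u_k)]^T$, $U_k^0=\E U_k$ and $\varepsilon=0$. Part (i) then selects the effective basis functions for every $|d|<\frac12$. If instead the output is measured in white noise, then $H=A$. Part (ii) covers this case even when the plant has integrators or undamped modes, which put zeros of $H$ on the unit circle.

For a linear plant in closed loop, take $s=1$ and let $U_k^0$ be any control law for which B3) holds. The dither $\varsigma_kw_k'$ is then the diminishing excitation of \cite{CG}, and part (ii) allows every $\varepsilon<1/(p+q)$ without a positive real condition.

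\section{Concluding Remarks}

Under feedback, a known noise filter adds $\log\det T_N$ to the excitation needed for sparse identification, and this order is unavoidable for each filter for which it diverges. For polynomial filters without zeros in the open unit disc, condition A4) is enough even when the filter is unknown. The results are theoretical, and no simulations are reported. Algorithm 1 is explicit, but Algorithm 2 is a nonconvex batch procedure, and we make no claim that it is computationally efficient. An efficient version of it, and the exact threshold for an unknown filter in an infinite-dimensional class, are not settled here.

\end{document}
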